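# Short Proofs on Fully Consistent Extensions of Partially Defined Boolean Functions with Missing Bits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Boros, Ibaraki and Makino showed that three notions of extendibility for Boolean data with missing bits coincide for several broad families of function classes, and that one of them, full consistency, is co-NP-complete to decide for threshold functions. We give short proofs of both results under the original hypotheses. The hardness proof rests on a single linear identity. It also gives a stronger theorem: the problem remains co-NP-complete when each vector misses at most one bit and the only false examples are the all-zero and all-one vectors.

## 1 Introduction and definitions

Let $\mathbb B=\{0,1\}$ and $n\ge1$. For a *Boolean function* $f:\mathbb B^n\to\mathbb B$, write $T(f)=f^{-1}(1)$ and $F(f)=f^{-1}(0)$. Any set of such functions is a *class*. A pair $(T,F)$ of subsets of $\mathbb B^n$, whose members are the *true* and the *false examples*, is a *partially defined Boolean function* (pdBf). Its *extensions* are the functions equal to 1 on $T$ and to 0 on $F$. Finding an extension in a prescribed class is a basic task in the logical analysis of data [6].

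When some bits of the examples are unknown, extendibility has several natural meanings [2]. Boros, Ibaraki and Makino [3] compared three of them: full consistency (FC), the existence of a robust extension (RE), and the existence of a very robust extension (VR). Their report has two principal conclusions. First, these notions agree under various structural assumptions on the class (Theorems 1–3, 5, 7, 8 and Corollary 6 of [3]). Second, they do not agree in general, and FC is co-NP-complete for threshold functions (Theorem 10 of [3]).

We prove both conclusions at full strength. The simplification lies in replacing the three long arguments of [3].

* **Classes defined by a basis.** The proof in [3] builds a minimal robust extension and then a violating completion. We observe instead that negation turns such a class into a DNF-class, so it needs no separate construction (Theorem 2).
* **Very robust extensions.** The proof in [3] restricts a DNF and lifts a chain of consensus operations back to the original formula. We only enlarge one implicant to a prime implicant (Theorem 4).
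* **Threshold functions.** The proof in [3] adds a distinguished hyperedge and two auxiliary vectors, applies the separation theorem, and solves for two families of convex multipliers. We use a simpler instance that needs none of these steps and has just two false examples (Theorem 5).

The arguments for Theorems 1 and 3 were already short in [3]. We include them in condensed form for completeness, and claim no new idea in them. The only outside results used in our proofs are the NP-completeness of Exact Cover [7] and the polynomial solvability of systems of rational linear inequalities [8].

All comparisons and theorem numbers refer to the report [3]. We have not seen the full text of its journal version [4], and we know of no proofs by other authors.

## 2 Extensions of pBmbs

Let $\mathbb M=\{0,1,*\}$, where $*$ marks a missing bit. For $v\in\mathbb M^n$, let $Q(v)\subseteq\mathbb B^n$ consist of the vectors obtained by filling in the missing bits of $v$. Sets of this form are *subcubes*. For $\tilde X\subseteq\mathbb M^n$, put $[\tilde X]=\bigcup_{v\in\tilde X}Q(v)$.

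A *term* is a conjunction of literals on distinct variables, so the true sets of terms are exactly the subcubes. We allow the empty conjunction, which equals 1, and the empty disjunction, which equals 0.

A *pdBf with missing bits* (pBmb) is a pair $(\tilde T,\tilde F)$ of subsets of $\mathbb M^n$. A *completion* is a pdBf obtained by replacing each of its vectors $v$ with one member of $Q(v)$. A *robust extension* is an extension of $([\tilde T],[\tilde F])$. A term is *robust* if it equals 0 on $[\tilde F]$ and equals 1 on all of $Q(a)$ for some $a\in\tilde T$. A robust extension that can be written as a disjunction of robust terms is *very robust*.

For a class $\mathcal C$, the following problems take a pBmb as input.

| Problem | Question |
|---|---|
| FC($\mathcal C$) | Does every completion have an extension in $\mathcal C$? |
| RE($\mathcal C$) | Does $\mathcal C$ contain a robust extension? |
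| VR($\mathcal C$) | Does $\mathcal C$ contain a very robust extension? |

A YES-instance of FC($\mathcal C$) is *fully consistent* with $\mathcal C$. We assume $\tilde T\cap\tilde F=\emptyset$, since otherwise all three answers are NO.

Two problems are *equivalent* if they have the same YES-instances. The implications VR $\Rightarrow$ RE $\Rightarrow$ FC hold by definition, so only their converses need proof.

## 3 Classes of Boolean functions

We consider the same classes as [3].

For a family $\mathbb T$ of terms, the *DNF-class* $\mathcal C_{\mathbb T}$ consists of the disjunctions of subfamilies of $\mathbb T$. Allowing all terms gives the class $\mathcal C_{all}$ of all functions. Allowing no negated variable in a term gives $\mathcal C_+$, allowing at most one gives $\mathcal C_{Horn}$, and allowing at most $k$ literals gives $\mathcal C_{k\text{-}DNF}$.

Suppose that the terms $u_0,u_1$ do not involve $x_j$ and have a common true vector. Then $u_0u_1$ is the *consensus* of $\bar x_ju_0$ and $x_ju_1$. We call $\mathcal C_{\mathbb T}$ *consensus closed* if $\mathbb T$ is closed under this operation. Counting literals or negated literals shows that $\mathcal C_{all}$, $\mathcal C_+$, $\mathcal C_{Horn}$ and $\mathcal C_{2\text{-}DNF}$ are consensus closed.

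An *implicant* of $f$ is a term $t\le f$, and a maximal one is *prime*. A class is *minor closed* if, together with $f$, it contains every disjunction of prime implicants of $f$.

For $b\in\mathbb B^n$, write $z\le_b y$ if $z\oplus b\le y\oplus b$, where $\oplus$ is componentwise addition modulo 2. Following Bshouty [5], put $\mathcal M_b[f](y)=1$ exactly when $f(z)=1$ for some $z\le_b y$. A class $\mathcal C$ is *defined by a basis* if there is a nonempty $A\subseteq\mathbb B^n$ with

$$\mathcal C=\Big\{f \;\Big|\; f=\bigwedge_{b\in A}\mathcal M_b[f]\Big\}.\tag{1}$$

A partial order $\preceq$ on $\mathbb B^n$ is *cube-lattice like* if every subcube has a least and a greatest element. A function $f$ is *$\preceq$-monotone* if $x\preceq y$ implies $f(x)\le f(y)$.

Let $\bar x$ be the componentwise complement of $x$, and let $\overline X=\{\bar x\mid x\in X\}$. The classes $\mathcal C_{D\text{-}minor}$, $\mathcal C_{D\text{-}major}$ and $\mathcal C_{SD}$ consist of the functions for which $f(x)+f(\bar x)$ is always at most 1, at least 1, and equal to 1, respectively.

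Finally, $f$ belongs to the class $\mathcal C_{TH}$ of *threshold functions* if $T(f)=\{x\in\mathbb B^n\mid w\cdot x\ge w_0\}$ for some $w\in\mathbb R^n$ and $w_0\in\mathbb R$. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors of the appropriate length.

## 4 Equivalences between RE($\mathcal C$) and FC($\mathcal C$)

We begin with DNF-classes. On the false examples, the completion used below is the nearest-point completion of [3].

**Theorem 1** ([3, Theorem 3]). *For every DNF-class $\mathcal C_{\mathbb T}$, problems* RE($\mathcal C_{\mathbb T}$) *and* FC($\mathcal C_{\mathbb T}$) *are equivalent.*

**Proof.** Let $(\tilde T,\tilde F)$ be fully consistent, and let $f$ be the disjunction of all terms of $\mathbb T$ that vanish on $[\tilde F]$. It suffices to show that $f(x)=1$ for each $x\in[\tilde T]$.

Complete every example $v$ to a vector $v^x$ by copying the missing bits from $x$. This makes $x$ a true example. An extension of this completion supplies a term $t\in\mathbb T$ with $t(x)=1$ and $t(b^x)=0$ for all $b\in\tilde F$. A literal of $t$ that fails at $b^x$ holds at $x$, so its position is not missing in $b$. It therefore fails on all of $Q(b)$. Thus $t$ is a term of $f$, and $f(x)=1$. $\square$

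The next case reduces to this one. The link between bases and clauses behind the reduction comes from the monotone theory [5, 9]; we derive the form we need.

**Theorem 2** ([3, Theorem 7]). *If $\mathcal C$ is defined by a basis, then* RE($\mathcal C$) *and* FC($\mathcal C$) *are equivalent.*

**Proof.** The relation $z\le_b y$ says that $z_j=b_j$ whenever $y_j=b_j$, that is, $z$ lies in the smallest subcube containing $b$ and $y$. Hence $\mathcal M_b[f](y)=0$ if and only if $b$ and $y$ lie in a common subcube contained in $F(f)$.

The equation in (1) therefore says that $F(f)$ is a union of subcubes meeting $A$. Equivalently, $1-f\in\mathcal C_{\mathbb T}$, where $\mathbb T$ consists of the terms that are true somewhere on $A$. Negating all functions and exchanging $\tilde T$ with $\tilde F$ preserves the answers to RE and FC, so Theorem 1 applies. $\square$

For the remaining classes we follow the arguments of [3].

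**Theorem 3** ([3, Theorems 1, 2 and 5]). *Problems* RE($\mathcal C$) *and* FC($\mathcal C$) *have the same answer on $(\tilde T,\tilde F)$ in each of the following cases.*

(i) *$\mathcal C$ is closed under conjunction and disjunction.*

(ii) *For some cube-lattice like order $\preceq$, all members of $\mathcal C$ are $\preceq$-monotone.*

(iii) *$\mathcal C$ is $\mathcal C_{D\text{-}minor}$, $\mathcal C_{D\text{-}major}$ or $\mathcal C_{SD}$, and $(*,\dots,*)$ is absent from $\tilde T$, $\tilde F$ or $\tilde T\cup\tilde F$, respectively.*

**Proof.** Assume full consistency.

(i) Choose an extension $f_{T,F}\in\mathcal C$ of each completion $(T,F)$. The two sides of a completion vary independently, and $\bigvee_T\bigwedge_F f_{T,F}$ equals 1 on every $T$ and 0 on every $F$.

(ii) Complete each true example to the least element of its subcube, and each false example to the greatest. By monotonicity, any extension in $\mathcal C$ of this completion is robust.

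(iii) Put $T=[\tilde T]$ and $F=[\tilde F]$. Two vectors arising from different examples occur together in some completion, so $T\cap F=\emptyset$. Also, no subcube other than $\mathbb B^n$ contains a pair $x,\bar x$. The same reasoning thus gives $T\cap\overline T=\emptyset$ for the first and third classes, and $F\cap\overline F=\emptyset$ for the second and third.

For the first class take $T(f)=T$, and for the second take $F(f)=F$. For the third, the set $U=T\cup\overline F$ is disjoint from $\overline U$. Let $f$ equal 1 on $U$, 0 on $\overline U$, and $x_1$ elsewhere. $\square$

## 5 Very robust extensions

A true example with missing bits describes a subcube, and so it is itself an implicant of any robust extension. The next theorem needs nothing more.

**Theorem 4** ([3, Theorem 8]). *Problems* VR($\mathcal C$) *and* RE($\mathcal C$) *are equivalent for every minor closed class $\mathcal C$.*

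**Proof.** Let $f\in\mathcal C$ be a robust extension. For $a\in\tilde T$, the term with true set $Q(a)$ is an implicant of $f$, so it lies below a prime implicant $t_a$. This term equals 1 on $Q(a)$, and it vanishes on $[\tilde F]$ because $t_a\le f$. Hence $\bigvee_{a\in\tilde T}t_a$ is a very robust extension, and it belongs to $\mathcal C$. $\square$

**Corollary 1** (cf. [3, Corollary 6]). *Problems* FC($\mathcal C$), RE($\mathcal C$) *and* VR($\mathcal C$) *are equivalent for every consensus closed DNF-class. These include $\mathcal C_{all}$, $\mathcal C_+$, $\mathcal C_{Horn}$ and $\mathcal C_{2\text{-}DNF}$.*

**Proof.** By Theorems 1 and 4, it is enough to show that every prime implicant of a function $f\in\mathcal C_{\mathbb T}$ lies in $\mathbb T$. This is classical [11], and we recall the standard argument. We show by induction on dimension that each subcube $Q\subseteq T(f)$ is covered by a single implicant of $f$ belonging to $\mathbb T$.

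The claim is clear for a point. Otherwise, split $Q$ along a free variable $x_j$, and cover the halves $x_j=0$ and $x_j=1$ by such implicants $t_0$ and $t_1$. If one of them does not involve $x_j$, it covers $Q$. If both do, then $t_0=\bar x_ju_0$ and $t_1=x_ju_1$, with $u_0=u_1=1$ on $Q$. Their consensus belongs to $\mathbb T$, covers $Q$, and satisfies $u_0u_1\le t_0\vee t_1\le f$. $\square$

## 6 Cases of non-equivalence

Several examples in [3] show that neither converse holds for all classes. We give one example for each. The first also illustrates the reduction of the next section.

Let $\tilde F=\{\mathbf 0,\mathbf 1\}$ and

$$\tilde T=\{(1,*,0,0,0),\ (0,1,1,1,0),\ (0,0,1,0,1),\ (0,0,0,1,1)\}.$$

Both completions have a threshold extension with $w_0=1$. Take $w=(1,-5,3,3,-2)$ if the missing bit is 0, and $w=(-4,5,-2,-2,3)$ if it is 1. However, the five vectors of $[\tilde T]$ add up to $2\cdot\mathbf 1$. A robust threshold extension would satisfy $0<5w_0\le 2\,w\cdot\mathbf 1<2w_0$, which is impossible. Thus FC($\mathcal C_{TH}$) and RE($\mathcal C_{TH}$) differ.

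Next let $\tilde T=\{110,011\}$ and $\tilde F=\{010\}$. The majority function is a robust extension in $\mathcal C_{SD}$. Every extension in $\mathcal C_{SD}$ is true at $101$ and false at $100$ and $001$. But a term that is true at $101$ and at a member of $\tilde T$ is also true at $100$ or $001$. No such extension is therefore very robust, so RE($\mathcal C_{SD}$) and VR($\mathcal C_{SD}$) differ.

## 7 Complexity of FC($\mathcal C_{TH}$)

Problem RE($\mathcal C_{TH}$) can be solved in polynomial time [2]. The following statement is Theorem 10 of [3], strengthened by the restriction on $\tilde F$.

**Theorem 5.** *Deciding* FC($\mathcal C_{TH}$) *is co-NP-complete. It remains so when every vector has at most one missing bit and $\tilde F=\{\mathbf 0,\mathbf 1\}$.*

**Proof.** After scaling, a completion $(T,F)$ has a threshold extension exactly when the system $w\cdot x\ge w_0$ $(x\in T)$, $w\cdot y\le w_0-1$ $(y\in F)$ is feasible. This can be tested in polynomial time [8]. A completion without an extension is thus a certificate for NO, and the problem is in co-NP.

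For hardness we use the following NP-complete problem [7], with sets written as incidence vectors.

| Problem Exact Cover | |
|---|---|
| Input: | Vectors $h_1,\dots,h_m\in\mathbb B^k$, where $m,k\ge1$. |
| Question: | Is there an *exact cover*, that is, a set $I\subseteq\{1,\dots,m\}$ with $\sum_{i\in I}h_i=\mathbf 1$? |

Let $e_i$ be the $i$th unit vector of length $m$, and let $e_i^*$ be $e_i$ with its 1 replaced by $*$. In dimension $n=2m+k$, put

$$\tilde T=\{(e_i,\,e_i^*,\,\mathbf 0),\ (\mathbf 0,\,e_i,\,h_i)\mid i=1,\dots,m\},\qquad \tilde F=\{\mathbf 0,\mathbf 1\}.$$

This pBmb has the required form and is built in polynomial time. Consider the completion $(T,\tilde F)$ that gives the $i$th missing bit the value $s_i$, and let $I=\{i\mid s_i=0\}$. We claim that it has no threshold extension if and only if $I$ is an exact cover. Since every set $I$ arises from a completion, the theorem will follow.

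For real coefficients $\lambda_i,\mu_i$, reading the three blocks from left to right gives

$$\sum_{i=1}^m\big(\lambda_i(e_i,s_ie_i,\mathbf 0)+\mu_i(\mathbf 0,e_i,h_i)\big)=\mathbf 1
\iff
\lambda_i=1,\ \ \mu_i=1-s_i\ \text{ for all } i,\ \text{ and }\ \sum_{i\in I}h_i=\mathbf 1.\tag{2}$$

If $I$ is an exact cover, then by (2) the vector $\mathbf 1$ is a sum of $r\ge1$ true examples. A threshold extension has $w_0>0$, because $\mathbf 0$ is false. Then $w\cdot\mathbf 1\ge rw_0\ge w_0$, although $\mathbf 1$ is false. So there is no threshold extension.

If $I$ is not an exact cover, then by (2) the vector $\mathbf 1$ lies outside the linear span of $T$. Hence some $u\in\mathbb R^n$ is orthogonal to $T$ and has $u\cdot\mathbf 1=n$. Put $w=\mathbf 1-u$. Then $w\cdot\mathbf 0=w\cdot\mathbf 1=0$, while $w\cdot x=\mathbf 1\cdot x\ge1$ for every $x\in T$. Thus $w\cdot x\ge1$ defines a threshold extension. $\square$

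The use of Exact Cover and the two kinds of vectors in $\tilde T$ are taken from [3], where the two kinds carry opposite labels. The new step is to make both kinds true and to separate them from $\{\mathbf 0,\mathbf 1\}$.

A related problem is the colourful linear programming of Bárány and Onn [1], in which one point is chosen from each of several sets so that a target lies in the convex or conic hull of the chosen points. For arbitrary rational points it is NP-complete even when the sets are pairs; see also [10]. We do not use that result.

The number of false examples in Theorem 5 cannot be reduced unless P = NP. If $\tilde F=\emptyset$, the constant 1 is a robust extension. If $\tilde F=\{b\}$, the inequality

$$\sum_{j:\,b_j=0}x_j+\sum_{j:\,b_j=1}(1-x_j)\ge1$$

fails exactly on $Q(b)$. Full consistency then means that $Q(a)\cap Q(b)=\emptyset$ for all $a\in\tilde T$, which can be checked in linear time.

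## 8 Conclusion

We have reproved the equivalence theorems of [3] and its hardness theorem for threshold functions, with no added hypotheses. Classes defined by a basis reduce to DNF-classes by negation, and very robust extensions come from enlarging subcubes to prime implicants. For threshold functions, identity (2) shows that full consistency is co-NP-complete with at most one missing bit per vector and two false examples. With at most one false example, it is decidable in linear time.
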